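\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uu}{\underline{u}}
\newcommand{\ou}{\overline{u}}
\newcommand{\ub}{\underline{b}}
\newcommand{\ob}{\overline{b}}
\newcommand{\uq}{\underline{q}}
\newcommand{\oq}{\overline{q}}
\newcommand{\tr}{\operatorname{tr}}

\title{Threshold Policies for an Energy Storage Facility Under Partial Information: Optimality, Admissibility, and Non-Uniqueness}
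\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the energy storage problem of Shardin and Sz\"olgyenyi, in which the price is an Ornstein-Uhlenbeck process whose mean level depends on a hidden Markov chain. The maximal charging and discharging rates are $C^{1,1}$ functions of the storage level that vanish at full and at empty storage, respectively. They need not be concave. We prove that the optimal policy is given by two price thresholds, which are Lipschitz in time, storage level, and the log-odds of the filter. The resulting degenerate equation with discontinuous drift has an optimal strong solution from every initial state with a strictly positive prior. This solution is path-by-path unique, except possibly if the initial price lies on a threshold. For concave rates there is no exception. The non-parallelity condition of earlier work is not needed, and we show that it fails for two regimes if the volatility and the rates are small. Finally, we construct an example with smooth rates, zero costs, and a constant hidden regime in which the value function is not differentiable and the optimal feedback has two strong solutions.
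\end{abstract}

\section{Introduction}

This paper is about the verification problem for energy storage. A manager buys and sells energy at a random price, subject to a capacity and to maximal rates that depend on the storage level. The Hamilton-Jacobi-Bellman (HJB) equation suggests charging at full rate below one price, discharging at full rate above another, and waiting in between. One would like to know that such prices exist, that the rule determines a storage process, and that this process is optimal. The difficulty is that the storage level carries no noise. The HJB equation is therefore degenerate, and the controlled drift is discontinuous in a noiseless component.

Thompson, Davison, and Rasmussen \cite{TDR} and Chen and Forsyth \cite{CF} compute storage policies from the HJB equation, and Carmona and Ludkovski \cite{CL} use optimal switching. In discrete time, Secomandi \cite{Sec} and B\"auerle and Riess \cite{BR} derive the structure of the optimal policy from concavity of the value in the storage level. In continuous time, Bender and Dokuchaev \cite{BD} treat swing options, where the value is again concave. They prove differentiability in the volume and characterize optimal controls by a differential inclusion. Without concavity, Federico, Ferrari, and Rosestolato \cite{FFR} obtain differentiability of semiconvex value functions along the noise. The storage policy, however, depends on the derivative in a noiseless direction.

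Under partial information there is a second degeneracy, since one Brownian motion drives both the price and the filter. Shardin and Wunderlich \cite{SW} regularize the state process. Shardin and Sz\"olgyenyi \cite{SS} avoid this by extending the transformation method of Leobacher, Sz\"olgyenyi, and Thonhauser \cite{LST}; see also \cite{LS}. They show that their candidate policy is admissible under three hypotheses on the unknown solution: the mixed derivative of the value function satisfies $V_{sq}\ne1$, the switching levels are of class $C^{5,3}$, and the noise is nowhere parallel to the switching surfaces. The first and the third are checked numerically. Optimality of the candidate requires further regularity of its reward function.

Our main contribution, Theorem \ref{thm:main}, solves the problem of \cite{SS} without any hypothesis on the solution. It holds for any number of regimes, any strictly positive prior, and any $C^{1,1}$ rates that vanish at the respective capacity bounds. The switching levels exist and are Lipschitz, and the threshold policy is admissible and optimal from every initial state. Off the switching surfaces the controlled process is unique path by path, in the sense of Davie \cite{Dav}, and the HJB equation holds classically at interior points. For concave rates, or for a single regime, this is true on the surfaces as well. From every point of uniqueness, uniformly close switching levels give nearly optimal rewards, as was expected in \cite[Section 5]{SS}.

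Two further results show what cannot be true in general. First, for two regimes, low volatility, and small rates, the non-parallelity condition is violated, even after smoothing the switching levels (Proposition \ref{prop:parallel}). Second, the exception in the uniqueness statement cannot be removed. We construct a model with $C^\infty$ rates, zero costs, and a constant hidden regime in which the optimal feedback has two strong solutions from one initial state (Theorem \ref{thm:example}). By Theorem \ref{thm:main}, this requires partial information and non-concavity together.

Section \ref{sec:opt} contains the model and the main theorem. We construct the switching levels in Section \ref{sec:levels} and complete the proof in Section \ref{sec:ex}. The two negative results are presented in Section \ref{sec:neg}, and Section \ref{sec:out} lists open questions. Two auxiliary lemmas are proved in Appendix \ref{app:aux}, and the example is constructed in Appendix \ref{app:example}.

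\section{The energy storage optimization problem}\label{sec:opt}

We write $x^\pm=\max(\pm x,0)$, and $C$ for a constant that may change from line to line.

\begin{assumption}\label{ass}
Let $\kappa,\sigma,\rho,T>0$, $c_0,d_+,d_-\ge0$, $0<c_S<1$, and $K\in C^1([0,T])$. Let $D\ge1$, $\mu_1>\dots>\mu_D$, and let $\Lambda=(\lambda_{ij})$ be any $D\times D$ intensity matrix. The rates $\uu,\ou:[\uq,\oq]\to\R$ have Lipschitz derivatives and satisfy $\uu\le0\le\ou$ and $\uu(\uq)=\ou(\oq)=0$.
\end{assumption}

\paragraph{Filtering problem.}
The price reverts to $\mu_i+K$ while a hidden Markov chain with intensity matrix $\Lambda$ is in state $i$. If the system starts at time $t$, we index all processes by the elapsed time $r\in[0,\tau]$, where $\tau=T-t$. By \cite[Section 2]{SS}, the price $S$ and the filter $\pi$ satisfy
\begin{equation}\label{eq:state}
\begin{aligned}
dS_r&=\kappa\bigl(m_r+K(t+r)-S_r\bigr)\,dr+\sigma\,dB_r, & S_0&=s,\\
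d\pi^i_r&=(\Lambda^\top\pi_r)_i\,dr+\tfrac{\kappa}{\sigma}\pi^i_r(\mu_i-m_r)\,dB_r,\qquad & \pi_0&=\nu,
\end{aligned}
\end{equation}
where $m_r=\langle\mu,\pi_r\rangle$ and $B$ is the innovation process. The augmented filtration $(\cF_r)$ of $B$ is the observation filtration, and we work on Wiener space. As in \cite{SS}, all $\nu_i$ are positive. We use the log-odds $L^i=\log(\pi^i/\pi^D)$, $i<D$, with initial value $\ell$. Then $X=(S,L)$ has additive noise:
\[
dX_r=\beta(X_r,t+r)\,dr+\Sigma\,dB_r,\qquad \Sigma=\bigl(\sigma,\tfrac\kappa\sigma(\mu_i-\mu_D)_{i<D}\bigr),
\]
with $\beta$ smooth in its first argument.

\begin{lemma}\label{lem:filter}
\begin{enumerate}[(a)]
\item The variables $X_r$ and $m_r$ are continuously differentiable in $(s,\ell,t)$, and their derivatives are bounded by a deterministic constant.
\item Let $r>0$, and let $A\subset\R\times\R^{D-1}$ be a Borel set all of whose sections in the $s$-direction are Lebesgue null. Then $\P(X_r\in A)=0$.
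\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:aux}.

\paragraph{The optimization problem.}
The states are $z=(s,q,\ell,t)\in\Omega=\R\times[\uq,\oq]\times\R^{D-1}\times[0,T)$. Let $\Omega^\circ$ be the part where $\uq<q<\oq$. A Lipschitz path $Q$ in $[\uq,\oq]$ is \emph{feasible} if $Q_0=q$ and $\uu(Q)\le\dot Q\le\ou(Q)$ a.e. A feasible path that starts in $(\uq,\oq)$ stays there. A \emph{strategy} is an adapted process with feasible paths, and we put $Z_r=(S_r,Q_r,L_r,t+r)$. With $c(u)=d_+u^++d_-u^-$, the reward and the value function are
\[
J(z;Q)=\E\Bigl[-\int_0^\tau e^{-\rho r}\bigl(S_r\dot Q_r+c(\dot Q_r)+c_0Q_r\bigr)dr+e^{-\rho\tau}Q_\tau(c_SS_\tau-d_-)\Bigr],\quad V(z)=\sup_QJ(z;Q).
\]
The value function is a viscosity solution of the HJB equation
\begin{equation}\label{eq:hjb}
V_t+\tfrac12\partial_\Sigma^2V+\beta\cdot\nabla_{(s,\ell)}V-\rho V-c_0q+H(q,V_q-s)=0,
\end{equation}
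see \cite[Theorem 4.3.1]{Pham}. Here $\partial_\Sigma$ is the derivative in direction $\Sigma$, and
\[
H(q,p)=\max_{\uu(q)\le u\le\ou(q)}\bigl(up-c(u)\bigr)=\ou(q)(p-d_+)^+-\uu(q)(p+d_-)^-.
\]
We call $V$ a \emph{classical solution} on an open set if it is $C^1$ there, $\partial^2_\Sigma V$ exists and is continuous, and \eqref{eq:hjb} holds pointwise.

\paragraph{Threshold policies.}
Following \cite{SS}, we denote the buying level by $\ob$ and the selling level by $\ub\ge\ob$. The controlled storage level should solve
\begin{equation}\label{eq:cl}
\dot Q_r=\ou(Q_r)\1_{\{S_r\le\ob(Q_r,L_r,t+r)\}}+\uu(Q_r)\1_{\{S_r\ge\ub(Q_r,L_r,t+r)\}},\qquad Q_0=q.
\end{equation}
Let $\Gamma\subset\Omega$ be the union of the switching surfaces $\{s=\ob(q,\ell,t)\}$ and $\{s=\ub(q,\ell,t)\}$. We prove uniqueness in a class that also allows sliding along $\Gamma$.

\begin{definition}
Fix a path of $X$. A feasible path $Q$ is an \emph{$\varepsilon$-solution} if for a.e.\ $r$
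\[
\begin{aligned}
S_r<\ob-\varepsilon&\ \Rightarrow\ \dot Q_r=\ou(Q_r),\qquad & S_r>\ob+\varepsilon&\ \Rightarrow\ \dot Q_r\le0,\\
S_r>\ub+\varepsilon&\ \Rightarrow\ \dot Q_r=\uu(Q_r), & S_r<\ub-\varepsilon&\ \Rightarrow\ \dot Q_r\ge0,
\end{aligned}
\]
where $\ob,\ub$ are evaluated at $(Q_r,L_r,t+r)$. A \emph{generalized solution} is a $0$-solution.
\end{definition}

Every solution of \eqref{eq:cl} is a generalized solution. If the switching levels are changed by at most $\varepsilon$, every solution of the changed equation is an $\varepsilon$-solution.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\cN\subset\Omega$ be the set of states with more than one optimal strategy. There are bounded Lipschitz functions $\ob\le\ub$ on $[\uq,\oq]\times\R^{D-1}\times[0,T]$ with the following properties.
\begin{enumerate}[(i)]
\item For every $z\in\Omega$ an optimal strategy exists. Every optimal strategy spends zero time in $\Gamma$ and is a strong solution of \eqref{eq:cl}.
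\item Let $z\notin\cN$. For almost every Brownian path, the optimal strategy is the only generalized solution. If the strategies $Q^n$ are $\varepsilon_n$-solutions and $\varepsilon_n\to0$, then they converge uniformly to the optimal strategy a.s., and $J(z;Q^n)\to V(z)$.
\item We have $\cN\subset\Gamma$. If $\ou$ and $-\uu$ are concave, or if $D=1$, then $\cN=\emptyset$.
\item $V$ is differentiable at $z\in\Omega^\circ$ if and only if $z\notin\cN$. It is a classical solution of \eqref{eq:hjb} on every open set contained in $\Omega^\circ\setminus\cN$.
\end{enumerate}
\end{theorem}

\section{The switching levels}\label{sec:levels}

Put $W=V-sq$. Integration by parts gives $J(z;Q)=sq+I(z;Q)$, where
\begin{gather*}
I(z;Q)=\E\Bigl[\int_0^\tau e^{-\rho r}\bigl(g_rQ_r-c(\dot Q_r)\bigr)dr+e^{-\rho\tau}\psi(S_\tau)Q_\tau\Bigr],\\
g_r=\kappa\bigl(m_r+K(t+r)\bigr)-(\kappa+\rho)S_r-c_0,\qquad \psi(s)=-(1-c_S)s-d_-.
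\end{gather*}
With $\tilde g_r=g_r-\rho\psi(S_r)-(1-c_S)\kappa(m_r+K(t+r)-S_r)$ we also have
\begin{equation}\label{eq:running}
I(z;Q)=\psi(s)q+\E\int_0^\tau e^{-\rho r}\bigl(\dot Q_r\psi(S_r)-c(\dot Q_r)+\tilde g_rQ_r\bigr)dr.
\end{equation}
Changing $s$ to $s'$ changes $S_r$ by $(s'-s)e^{-\kappa r}$ and does not affect the filter. Hence, suppressing the other variables,
\begin{equation}\label{eq:shift}
\begin{gathered}
I(s';Q)=I(s;Q)-(s'-s)M(Q),\\
M(Q)=\E\Bigl[(\kappa+\rho)\int_0^\tau e^{-(\kappa+\rho)r}Q_r\,dr+(1-c_S)e^{-(\kappa+\rho)\tau}Q_\tau\Bigr].
\end{gathered}
\end{equation}

To obtain a fixed control set, consider progressively measurable $\alpha$ with values in $[0,1]^2$, and
\begin{equation}\label{eq:alpha}
\dot Q=\alpha^1\ou(Q)+\alpha^2\uu(Q),\qquad\text{with cost }d_+\alpha^1\ou(Q)-d_-\alpha^2\uu(Q)\text{ in place of }c(\dot Q).
\end{equation}
This cost is at least $c(\dot Q)$, with equality if $\alpha^1\alpha^2=0$. Every strategy has a representation with $\alpha^1\alpha^2=0$, so the value is unchanged. Using the same $\alpha$ for two initial states in \eqref{eq:running}, we get from Lemma \ref{lem:filter}(a)
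\begin{equation}\label{eq:lip}
|W(z)-W(z')|\le C(1+|s|+|s'|)\,|z-z'|.
\end{equation}
The system \eqref{eq:state}, \eqref{eq:alpha} has Lipschitz coefficients. The dynamic programming principle \cite[Theorem 3.3.1]{Pham} gives, for $r<\tau$,
\begin{equation}\label{eq:dpp}
W(z)=\sup_Q\E\Bigl[\int_0^re^{-\rho v}\bigl(g_vQ_v-c(\dot Q_v)\bigr)dv+e^{-\rho r}W(Z_r)\Bigr].
\end{equation}
In particular, conditionally on $\cF_r$, the continuation of an optimal strategy is a.s.\ optimal for $Z_r$.

\paragraph{Ordering of optimal strategies.}
In place of concavity we use a lattice argument, in the spirit of Topkis \cite{Top}.

\begin{lemma}\label{lem:order}
\begin{enumerate}[(a)]
\item For every $z\in\Omega$ there are a smallest and a largest optimal strategy, $Q^{\min}$ and $Q^{\max}$. Both are nondecreasing in $q$.
\item If $s_n$ increases (decreases) strictly to $s$, then any optimal strategies for $(s_n,q,\ell,t)$ decrease to $Q^{\max}$ (increase to $Q^{\min}$).
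\item $W$ is convex in $s$, and $\cN$ is the set where $W_s$ does not exist. Thus $\cN$ is a Borel set with countable sections in the $s$-direction.
\end{enumerate}
\end{lemma}

\begin{proof}
Maxima, minima, and pointwise limits of strategies are strategies. Since $c$ is convex and feasible paths are uniformly Lipschitz, $I$ is upper semicontinuous under such limits. Since $\dot Q=\dot Q'$ a.e.\ on $\{Q=Q'\}$, we have for arbitrary initial levels
\begin{equation}\label{eq:modular}
I(s;Q\vee Q')+I(s;Q\wedge Q')=I(s;Q)+I(s;Q').
\end{equation}
Let $Q^n$ be $2^{-n}$-optimal. By \eqref{eq:modular}, $\sup_{n\ge k}Q^n$ is $2^{1-k}$-optimal. So $\limsup_nQ^n$ is optimal.

Let $Q$ be optimal for $(s,q)$ and $Q'$ for $(s',q')$, where $s\le s'$ and $q'\le q$. By \eqref{eq:shift} and \eqref{eq:modular},
\[
0\ge\bigl(I(s;Q\vee Q')-I(s;Q)\bigr)+\bigl(I(s';Q\wedge Q')-I(s';Q')\bigr)=(s'-s)M\bigl((Q'-Q)^+\bigr)\ge0.
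\]
Hence $Q\vee Q'$ is optimal for $(s,q)$ and $Q\wedge Q'$ for $(s',q')$. If $s<s'$, then moreover $Q'\le Q$. The sequences in (b) are therefore monotone and bound all optimal strategies for $z$. Their limits are optimal by \eqref{eq:lip}. This proves (a) and (b).

By \eqref{eq:shift}, $W$ is convex in $s$, and $-M(Q)$ is a subgradient for every optimal $Q$. By (b) the left and right derivatives are $-M(Q^{\max})$ and $-M(Q^{\min})$, which gives (c).
\end{proof}

\paragraph{The marginal value of stored energy.}
For $z\in\Omega^\circ$ let $\partial W(z)$ be the set of $p\in\R$ with $W(z+he_q)\ge W(z)+ph-o(|h|)$ as $h\to0$, where $e_q$ is the unit vector in the $q$-direction. To exclude intermediate rates we need an auxiliary fact about the Brownian filtration, proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:level}
Let $dY=a\,dr+\zeta\,dB$ be $(\cF_r)$-adapted, with $\E\int_0^\tau(|a|+\zeta^2)\,dr<\infty$. Then $a=0$ holds $dr\otimes d\P$-a.e.\ on $\{Y=0\}$.
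\end{lemma}

\begin{lemma}\label{lem:adjoint}
There is a constant $R>0$ such that the following holds. Let $z\in\Omega^\circ$, let $Q$ be optimal, and let $P$ be the continuous solution of the backward equation
\begin{equation}\label{eq:bsde}
P_r=\E\Bigl[\psi(S_\tau)+\int_r^\tau\bigl(g_v-\rho P_v+H_q(Q_v,P_v)\bigr)dv\Bigm|\cF_r\Bigr].
\end{equation}
\begin{enumerate}[(a)]
\item Almost everywhere, $\dot Q^+=\ou(Q)$ on $\{P>d_+\}$ and $\dot Q^+=0$ on $\{P<d_+\}$. Likewise, $\dot Q^-=-\uu(Q)$ on $\{P<-d_-\}$ and $\dot Q^-=0$ on $\{P>-d_-\}$.
\item For every $r<\tau$, a.s.\ $P_r\in\partial W(Z_r)$. In particular $\partial W(z)\ne\emptyset$.
\item We have $|P_r|\le C(1+|S_r|)$. If $S_r\le-R$, then $P_r>d_+$. If $S_r\ge R$, then $P_r<-d_-$.
\item Almost surely, $P$ spends zero time in $\{d_+,-d_-\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent $Q$ by $\alpha$ with $\alpha^1\alpha^2=0$. First let $P$ solve the linear equation obtained from \eqref{eq:bsde} on replacing $H_q(Q,P)$ by
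\begin{equation}\label{eq:lin}
\alpha^1\ou'(Q)(P-d_+)+\alpha^2\uu'(Q)(P+d_-).
\end{equation}
Linearize \eqref{eq:alpha} and apply the product rule to $e^{-\rho r}P_r\,\delta Q_r$, as in the maximum principle. The derivative of the reward in the direction $(\delta q,\delta\alpha)$ is
\[
P_0\,\delta q+\E\int_0^\tau e^{-\rho r}\bigl(\delta\alpha^1\,\ou(Q)(P-d_+)+\delta\alpha^2\,\uu(Q)(P+d_-)\bigr)dr.
\]
As $\alpha$ is optimal, this gives (a) and $P_0\in\partial W(z)$. A rate that vanishes at an interior point has an extremum there, so its derivative vanishes too. Together with (a), this shows that \eqref{eq:lin} equals $H_q(Q,P)$. So $P$ solves \eqref{eq:bsde}, which has only one solution because $H_q$ is Lipschitz in $p$. Applying the same argument to the continuation after time $r$ gives (b).

Since $|H_q(q,p)|\le C|p|$, we can write $H_q(Q,P)-\rho P=kP$ with a bounded process $k$. Then
\[
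P_r=\E\Bigl[e^{\int_r^\tau k}\psi(S_\tau)+\int_r^\tau e^{\int_r^vk}g_v\,dv\Bigm|\cF_r\Bigr].
\]
We have $\E[|S_v-e^{-\kappa(v-r)}S_r|\mid\cF_r]\le C$ and $c_S<1$. Hence $|P_r+\theta_rS_r|\le C$ for some $\theta_r\in[1/C,C]$, and (c) follows.

Let $p\in\{d_+,-d_-\}$. On $\{P=p\}$ the drift of $P$ is $\rho p-g$. By Lemma \ref{lem:filter}(b), this is nonzero a.e. So (d) follows from Lemma \ref{lem:level}.
\end{proof}

\paragraph{A cone of monotonicity.}
The next lemma is the key estimate. The effect of the storage level on $W_s$ dominates its effect on every other derivative of $W$. This replaces the condition $V_{sq}\neq1$.

\begin{lemma}\label{lem:key}
There is a constant $C_0>0$ with the following property. Let $z,z'\in\Omega^\circ$ be points of differentiability of $W$ that differ only in their levels $q'<q$, and let $|s|<2R$ and $t>0$. Then
\[
|\nabla W(z)-\nabla W(z')|\le C_0\bigl(W_s(z')-W_s(z)\bigr).
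\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:order} the optimal strategies $Q,Q'$ are unique, and $\Delta=Q-Q'\ge0$. We claim that
\begin{equation}\label{eq:grad}
\begin{gathered}
W_s=-M(Q),\qquad W_q=P_0,\qquad W_{\ell_i}=A_i(Q),\\
W_t=A_0(Q)-e^{-\rho\tau}\,\E\bigl[H(Q_\tau,\psi(S_\tau))+\tilde g_\tau Q_\tau\bigr],
\end{gathered}
\end{equation}
where
\[
A_i(Q)=\E\Bigl[\int_0^\tau e^{-\rho r}(\partial_ig)_rQ_r\,dr-(1-c_S)e^{-\rho\tau}(\partial_iS)_\tau Q_\tau\Bigr].
\]
Here $\partial_i=\partial_{\ell_i}$ for $i\ge1$, and $\partial_0$ is the derivative in $t$ at fixed elapsed time. It suffices to show that each right-hand side is a subgradient. For $s$ and $\ell_i$ keep $Q$ fixed, and for $q$ use Lemma \ref{lem:adjoint}(b). For $t$, note that the bracket in \eqref{eq:running} is at most $H(Q_r,\psi(S_r))+\tilde g_rQ_r$. If the horizon is shortened, truncate $Q$ and use this bound. If it is lengthened, continue $Q$ along one of the fields $\ou,0,\uu$ that attains $H(Q_\tau,\psi(S_\tau))$. In both cases the shift of $K$ contributes $A_0(Q)$. This proves \eqref{eq:grad}.

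We have $|H_q(Q,P)-H_q(Q',P')|\le C|P-P'|+C(1+|S|)\Delta$. Gronwall's inequality for \eqref{eq:bsde}, Lemma \ref{lem:filter}(a), and \eqref{eq:grad} now give
\begin{equation}\label{eq:weighted}
|\nabla W(z)-\nabla W(z')|\le C\,\E\Bigl[\int_0^\tau(1+|S_r|)\Delta_r\,dr+(1+|S_\tau|)\Delta_\tau\Bigr].
\end{equation}
It remains to remove the weight $|S|$. Let $\varphi\ge0$ be smooth, equal to zero on $[-2R,2R]$ and to the absolute value outside a compact set. Where $\varphi(S)>0$, both strategies follow the same field, by Lemma \ref{lem:adjoint}(a) and (c). There $\dot\Delta\le C\Delta$. Since $\varphi(S_0)=0$, It\^o's formula yields
\[
\E[\Delta_r\varphi(S_r)]\le C\int_0^r\E\bigl[\Delta_v(1+\varphi(S_v))\bigr]dv.
\]
By Gronwall's inequality, $\E[\Delta_r\varphi(S_r)]\le C\int_0^r\E\Delta_v\,dv$. So the right-hand side of \eqref{eq:weighted} is at most $C_0M(\Delta)=C_0(W_s(z')-W_s(z))$.
\end{proof}

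As in the theory of free boundaries \cite{CS}, monotonicity in a cone of directions leads to Lipschitz graphs.

\begin{proposition}\label{prop:levels}
There are $C_0$-Lipschitz functions $-R\le\ob\le\ub\le R$ of $(q,\ell,t)$ such that the following holds for $z\in\Omega^\circ$ with $|s|<2R$ and all $p\in\partial W(z)$:
\[
s<\ob\Rightarrow p>d_+,\qquad s>\ob\Rightarrow p<d_+,\qquad s<\ub\Rightarrow p>-d_-,\qquad s>\ub\Rightarrow p<-d_-.
\]
\end{proposition}

\begin{proof}
We work in the convex set $\Omega^\circ\cap\{|s|<2R\}$. Write $z\prec z'$ if $s'-s>C_0|(q',\ell',t')-(q,\ell,t)|$. For $h>0$ the function $W(\cdot+he_q)-W$ is Lipschitz. By Lemma \ref{lem:key}, its derivative in any direction $(1,e)$ with $|e|\le1/C_0$ is a.e.\ nonpositive. So it is nonincreasing with respect to $\prec$.

Let $z\prec z'$, $p\in\partial W(z)$, and $p'\in\partial W(z')$. For small $h>0$ we have $z-he_q\prec z'$, and so
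\[
p'h-o(h)\le W(z'+he_q)-W(z')\le W(z)-W(z-he_q)\le ph+o(h).
\]
Hence $p'\le p$. Moreover, $p=p'\in\{d_+,-d_-\}$ is impossible. Otherwise $\partial W=\{p\}$ on the nonempty relatively open set $\{z'':z\prec z''\prec z'\}$, and an optimal strategy started in this set contradicts Lemma \ref{lem:adjoint}(b) and (d).

Define $\ob(q,\ell,t)$ as the supremum of all $s$ for which $\partial W(z)$ contains some $p\ge d_+$. Define $\ub$ in the same way with $-d_-$. The previous paragraph and Lemma \ref{lem:adjoint}(c) give the bounds and the four implications. Suppose that $\ob$ were not $C_0$-Lipschitz. Then there would be $z\prec z'$ with $z$ above and $z'$ below its graph, so that $p<d_+<p'$. This is a contradiction, and the same argument applies to $\ub$. Both functions extend by continuity to the closed domain.
\end{proof}

\section{Existence and uniqueness result}\label{sec:ex}

The argument uses neither a transformation of the state nor It\^o's formula for $V$. Instead we enclose every solution between optimal strategies for slightly higher and slightly lower prices.

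\begin{lemma}\label{lem:compare}
Fix a Brownian path.
\begin{enumerate}[(a)]
\item If $Q,Q'$ are generalized solutions from $(s,q,\ell,t)$ and $(s',q,\ell,t)$ with $s<s'$, then $Q'\le Q$.
\item If $Q^n$ are $\varepsilon_n$-solutions from $z_n\to z$ and $\varepsilon_n\to0$, then every locally uniform limit on $[0,\tau)$ is a generalized solution from $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there are $r_0<r_1$ with $Q'_{r_0}=Q_{r_0}$ and $Q'>Q$ on $(r_0,r_1]$. We suppress the arguments $(L_r,t+r)$. Since $S'>S$, continuity gives $S'-b(Q')>S-b(Q)$ near $r_0$ for both $b\in\{\ob,\ub\}$. So at each time near $r_0$ we have $S<\ob(Q)$ or $S'>\ob(Q')$. In the first case $\dot Q^+=\ou(Q)$, and in the second $(\dot Q')^+=0$. In both cases $(\dot Q')^+-\dot Q^+\le C(Q'-Q)$. In the same way $\dot Q^--(\dot Q')^-\le C(Q'-Q)$. Gronwall's inequality gives a contradiction.

(b) By Lemma \ref{lem:filter}(a), the paths of $X$ converge uniformly. Suppose that the limit satisfies one of the four strict inequalities on a compact time interval. Then $Q^n$ satisfies it there with margin $\varepsilon_n$ for large $n$. The integrated form of the corresponding conclusion passes to the limit, and so does feasibility.
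\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Existence is Lemma \ref{lem:order}. Let $Q$ be optimal, and first let $z\in\Omega^\circ$. By Lemma \ref{lem:adjoint}(a)--(c) and Proposition \ref{prop:levels}, $Q$ is a generalized solution. By Lemma \ref{lem:adjoint}(d) and continuity of $P$, for a.e.\ $(r,\omega)$ there is a rational $r_0<r$ such that $Q$ follows one of the fields $\ou,0,\uu$ on $[r_0,r]$. Fix $r_0$, $r$, and the field. The level reached at time $r$ along this field is $\cF_{r_0}$-measurable. By Lemma \ref{lem:filter}(b), applied conditionally, the corresponding state lies in $\Gamma$ with probability zero. Thus $Q$ spends zero time in $\Gamma$, and so it solves \eqref{eq:cl}.

Now let $q\in\{\uq,\oq\}$. Take interior levels $q_n\to q$ monotonically. The limit of the corresponding strategies $Q^{\max}$ is optimal, and it is a generalized solution by Lemma \ref{lem:compare}(b). So from every state outside $\cN$ the optimal strategy is a generalized solution. Let $Q$ be any optimal strategy for $z$, and let $r>0$ be rational. By Lemmas \ref{lem:filter}(b) and \ref{lem:order}(c), a.s.\ $Z_r\in\Omega^\circ$ or $Z_r\notin\cN$. In both cases the continuation is a generalized solution, and hence so is $Q$. The time spent in $\Gamma$ is zero while $Q=q$ by Lemma \ref{lem:filter}(b), and afterwards by the interior case.

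(ii) By (i) and Lemmas \ref{lem:compare}(a) and \ref{lem:order}(b), outside one null set every generalized solution lies between $Q^{\min}$ and $Q^{\max}$. For $z\notin\cN$ these coincide; call them $Q$. By the Arzel\`a-Ascoli theorem and Lemma \ref{lem:compare}(b), any $\varepsilon_n$-solutions from states $z_n\to z$ converge to $Q$ a.s. Since $Q$ spends zero time in $\Gamma$, their derivatives converge a.e. Dominated convergence gives convergence of the rewards.

(iii) Let $z\notin\Gamma$. Up to a positive random time, $Q^{\min}$ and $Q^{\max}$ follow the same deterministic path $q(\cdot)$. By Lemmas \ref{lem:filter}(b) and \ref{lem:order}(c), a.s.\ $(S_r,q(r),L_r,t+r)\notin\cN$ for all rational $r>0$. On the event that both strategies equal $q(\cdot)$ on $[0,r]$, their continuations are optimal for this state and therefore agree. These events cover almost every path, so $z\notin\cN$.

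Let $\ou$ and $-\uu$ be concave, and put $\Delta=Q^{\max}-Q^{\min}$. The four processes $Q^{\min}+j\Delta/3$, $j=0,\dots,3$, are strategies, and they are optimal because $I$ is concave. By (i), at a.e.\ time two of them follow the same one of the three fields. Hence $|\dot\Delta|\le C\Delta$, and $\Delta=0$.

For $D=1$ we use differentiability along the noise, cf.\ \cite{FFR}. Waiting until time $r$ in \eqref{eq:dpp} and using \eqref{eq:lip} gives $\E W(S_r,q,t)\le W(z)+O(r)$. At a point of $\cN$ the convex kink would give $\E W(S_r,q,t)\ge W(z)+\sqrt r/C$ for small $r$. So $\cN=\emptyset$.

(iv) On $\cN$ the derivative $V_s$ does not exist. Let $z\in\Omega^\circ\setminus\cN$, and let $z_n\to z$ be points of differentiability with $t_n>0$. We saw in (ii) that their optimal strategies converge. By \eqref{eq:grad} and Gronwall's inequality for \eqref{eq:bsde}, $\nabla W(z_n)$ converges to a vector $w$ that depends only on $z$. As $W$ is locally Lipschitz, it follows that
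\begin{equation}\label{eq:strict}
W(z')-W(z'')=w\cdot(z'-z'')+o(|z'-z''|)\qquad\text{as }z',z''\to z.
\end{equation}
So $V$ is differentiable at $z$, and it is $C^1$ on every open subset of $\Omega^\circ\setminus\cN$.

On such a set \eqref{eq:hjb} says that $\partial_\Sigma^2V=f$ in the viscosity sense, with $f$ continuous. The squared distance to a line in direction $\Sigma$ is annihilated by $\partial_\Sigma^2$. Adding large multiples of it to test functions shows that the equation holds in the viscosity sense on each such line. In one variable this means that $V$ minus a second primitive of $f$ is both convex and concave. So the equation holds classically.
\end{proof}

\section{Failure of non-parallelity and of uniqueness}\label{sec:neg}

Let $D=2$. A rise of the price makes selling more attractive, but it also raises the estimated mean level. The noise is parallel to a switching surface where these two effects cancel. In log-odds, the non-parallelity condition of \cite[Section 5]{SS} reads
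\[
\partial_\ell b\ne\theta\quad\text{for }b\in\{\ob,\ub\},\qquad\text{where }\theta=\frac{\sigma^2}{\kappa(\mu_1-\mu_2)}.
\]

\begin{proposition}\label{prop:parallel}
Let Assumption \ref{ass} hold with $D=2$. Fix $t<T$ and $q\in(\uq,\oq)$, and let $\sigma$ be so small that
\[
A:=\frac{(\mu_1-\mu_2)\,c_S\,\kappa\,e^{-\rho\tau}}{1-c_Se^{-(\rho+\kappa)\tau}}\int_0^\tau e^{-\kappa(\tau-v)-(\lambda_{12}+\lambda_{21})v}\,dv>4\theta.
\]
Replace the rates by $\varepsilon\uu,\varepsilon\ou$, and let $b\in\{\ob,\ub\}$. If $\varepsilon>0$ is small, then every $\tilde b\in C^1(\R)$ that is sufficiently close to $b(q,\cdot,t)$ in the uniform norm satisfies $\tilde b'(\ell)=\theta$ for some $\ell$.
\end{proposition}

\begin{proof}
Now $|H_q(q,p)|\le C\varepsilon|p|$. As $\varepsilon\to0$, \eqref{eq:bsde} shows that $P_0$ converges to $c_Se^{-\rho\tau}\E S_\tau-s$ plus a constant. This limit equals $(1-c_Se^{-(\rho+\kappa)\tau})(A\nu_1-s)$ plus a constant. By Proposition \ref{prop:levels} and Lemma \ref{lem:adjoint}(c), $b(q,\ell,t)$ converges pointwise to $Ae^\ell/(1+e^\ell)$ plus a constant. The limit has slope $A/4>\theta$ at $\ell=0$. So for small $\varepsilon$ some chord of $b$, and hence of $\tilde b$, has slope greater than $\theta$. Since $\tilde b$ is bounded, long chords have slope less than $\theta$. The mean value theorem and continuity of $\tilde b'$ finish the proof.
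\end{proof}

For the market data of the numerical study in \cite{SS} and $\tau=0.2$, we have $A\approx16.3$ and $4\theta=\sigma^2/75$. The inequality holds for $\sigma\le34$, whereas that study uses $\sigma=50$.

For concave rates, Theorem \ref{thm:main} shows that tangency does no harm. For general rates it can destroy uniqueness.

\begin{theorem}\label{thm:example}
There is a model satisfying Assumption \ref{ass}, with $D=2$, $\Lambda=0$, $K=0$, $c_0=d_\pm=0$, and $C^\infty$ rates that do not vanish in $(\uq,\oq)$, for which $\cN\cap\Omega^\circ\ne\emptyset$. At a point of this set $V$ is not differentiable, and \eqref{eq:cl} has two strong solutions that are both optimal and have different laws.
\end{theorem}

In the example, the facility earns a noticeable profit only if it moves up, or down, at full rate almost from the start. Usually it pays to hesitate briefly and let the price indicate the direction. We tune the discount rate so that, to first order, the first price movements favour neither direction. The proof is given in Appendix \ref{app:example}.

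\section{Outlook}\label{sec:out}

The theorem leaves open whether the switching levels are smoother than Lipschitz. Our assumptions also exclude rates with a square-root singularity, as used for gas in \cite{TDR}, and rates that do not vanish at the capacity bounds. The example in Theorem \ref{thm:example} is symmetric, and we do not know whether $\cN\neq\emptyset$ for an open set of data. Finally, the identity \eqref{eq:modular} uses that the storage level is a scalar, so networks of reservoirs need another idea.

\appendix

\section{Proof of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
We use Clark's pathwise form of the filter \cite{Cla}. Put $\xi_v=B_v+\frac\kappa\sigma\int_0^vm$, $a_i=\kappa\mu_i/\sigma$, $A=\operatorname{diag}(a_i)$, and
\[
G_v=e^{-A\xi_v}\bigl(\Lambda^\top-\tfrac12A^2\bigr)e^{A\xi_v},\qquad \dot f_v=G_vf_v,\qquad f_0=\nu,\qquad p_v=e^{A\xi_v}f_v.
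\]
By It\^o's formula, $\pi=p/\sum_ip^i$. The off-diagonal entries of $G$ are nonnegative, so all $\pi^i$ stay positive.

(a) The noise in $X$ is additive, so the flow is $C^1$. For the bound we use Hilbert's projective metric, cf.\ \cite{AZ}. Let $\pi,\tilde\pi$ be driven by the same $B$, and put $\eta_i=\log(\pi^i/\tilde\pi^i)$. Then $\eta_i-\eta_j$ is $C^1$ in time, with derivative
\[
\sum_{k\ne i}\lambda_{ki}\frac{\tilde\pi^k}{\tilde\pi^i}\bigl(e^{\eta_k-\eta_i}-1\bigr)-\sum_{k\ne j}\lambda_{kj}\frac{\tilde\pi^k}{\tilde\pi^j}\bigl(e^{\eta_k-\eta_j}-1\bigr)+\frac{\kappa^2}{\sigma^2}(\mu_i-\mu_j)(m-\tilde m).
\]
If $\eta_i$ is maximal and $\eta_j$ minimal, the first sum is nonpositive, the second is nonnegative, and $|m-\tilde m|\le C(\eta_i-\eta_j)$. Gronwall's inequality gives $|L_r-\tilde L_r|\le C|\ell-\tilde\ell|$. The remaining bounds follow from the linear equation for $S$.

(b) By Girsanov's theorem we may assume that $\xi$ is a Brownian motion. We regard $p_r$ and $S_r=\text{const}+\sigma\int_0^re^{-\kappa(r-v)}d\xi_v$ as functions of the path $\xi$. We claim that, if $\xi$ is nowhere differentiable, the differential of $S_r$ is not a linear combination of the differentials of $p^1_r,\dots,p_r^D$.

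For $y\in\R^D$ let $\dot y_v=-G_v^\top y_v$ with $y_r=e^{A\xi_r}y$, and put $\varphi(v)=\langle y_v,Af_v\rangle$. Then $\dot\varphi=\langle y_v,(AG_v-G_vA)f_v\rangle$. The derivative of $\langle y,p_r\rangle$ in a Cameron-Martin direction $h$ is
\[
h_r\varphi(r)-\int_0^rh\dot\varphi\,dv=\int_0^r\varphi\dot h\,dv.
\]
If this is the differential of $S_r$, then $\varphi(v)=\sigma e^{-\kappa(r-v)}$, and $\dot\varphi=\kappa\varphi$ reads
\[
-\kappa\varphi(v)+\sum_{i\ne j}(a_i-a_j)\lambda_{ji}\,y_v^if_v^j\,e^{(a_j-a_i)\xi_v}=0.
\]
Collecting equal exponents gives a finite sum $\sum_\theta c_\theta(v)e^{\theta\xi_v}=0$ with $c_\theta\in C^1$, in which the coefficient for $\theta=0$ is $-\kappa\varphi\ne0$. If $\sum_\theta\theta c_\theta(v)e^{\theta\xi_v}$ were nonzero somewhere, the implicit function theorem would make $\xi$ differentiable nearby. By iteration, $\sum_\theta\theta^kc_\theta(v)e^{\theta\xi_v}=0$ for all $k\ge0$. The Vandermonde determinant forces all $c_\theta$ to vanish. This contradiction proves the claim.

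Let $(h_j)$ be an orthonormal basis of the Cameron-Martin space. For each path as above, the claim already holds on the span of $h_1,\dots,h_n$ for some $n$. Fix $n$, write $\xi=\sum_{j\le n}\zeta_jh_j+\xi^{(n)}$, and condition on the independent remainder $\xi^{(n)}$. The map $\zeta\mapsto p_r$ is real analytic, so its rank is locally constant outside a Lebesgue null set. Consider any other point at which the claim holds in these $n$ directions. The rank theorem gives local coordinates in which $S_r$ is one coordinate and $p_r$ does not depend on it. As $L_r$ is a function of $p_r$, Fubini's theorem shows that $\{X_r\in A\}$ is Lebesgue null near this point. A countable union proves (b).
\end{proof}

For Lemma \ref{lem:level} we compare two strongly correlated copies of the process. This idea is due to Tsirelson \cite{Tsi}, and Warren \cite{War} applied it to sticky Brownian motion.

\begin{proof}[Proof of Lemma \ref{lem:level}]
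Let $B'=\varrho B+\sqrt{1-\varrho^2}\,\tilde B$, where $0<\varrho<1$ and $\tilde B$ is an independent Brownian motion. A prime denotes the same functional evaluated at $B'$. The diffusion matrix of $\mathbf Y=(Y,Y')$ has the form
\[
N=\begin{pmatrix}\zeta^2&\varrho\zeta\zeta'\\ \varrho\zeta\zeta'&\zeta'^2\end{pmatrix}.
\]
Put $F(y)=\min(2y_1-y_2,\,2y_2-y_1)$. On the cone $\{F>0\}$ we have $\tr(N\nabla^2|y|)\ge(1-\varrho)\tr N/(5|y|)$.

Given $\epsilon,\eta,\delta\in(0,1)$, take a logarithmic cutoff $0\le\vartheta\le1$ that vanishes near $0$, equals $1$ for $|y|\ge\epsilon$, and satisfies $|y||\nabla\vartheta|+|y|^2|\nabla^2\vartheta|\le\delta$. Let
\[
f=\vartheta F+(1-\vartheta)\min(F,0)-\eta|y|.
\]
The functions $F$ and $\min(F,0)$ are concave. The terms of $\nabla^2f$ that contain derivatives of $\vartheta$ vanish outside the cone and are bounded by $C\delta/|y|$. So if $\delta$ is small compared with $\eta(1-\varrho)$, then $\tr(N\nabla^2f)\le0$ in distributions for every constant matrix $N$ of the above form.

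Let $f_k(y)=\int f(y+w/k)j(w)\,dw$, where $j$ is a smooth probability density with compact support in $\{F>0\}$. Then $f_k$ satisfies the same inequality, its gradient is uniformly bounded, and $|\nabla f_k(0)|\le\eta$ for large $k$. Apply It\^o's formula to $f_k(\mathbf Y)$. Let $k\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. For $r_1<r_2$ and $E\in\cF_{r_1}$ we obtain
\[
\E\bigl[\1_{E\cap E'}\bigl(F(\mathbf Y_{r_2})-F(\mathbf Y_{r_1})\bigr)\bigr]\le\E\Bigl[\1_{E\cap E'}\int_{r_1}^{r_2}\1_{\{\mathbf Y\ne0\}}\max(2a-a',\,2a'-a)\,dr\Bigr].
\]
As $\varrho\to1$, the primed copy of any integrable functional converges to the original in $L^1$. Since $F(y,y)=y$, the limit gives $\E[\1_E\int_{r_1}^{r_2}\1_{\{Y=0\}}a\,dr]\le0$. The same holds for $-Y$. So $\int\1_{\{Y=0\}}a\,dr$ is a continuous martingale of finite variation, and it vanishes.
\end{proof}

\section{Proof of the non-uniqueness result}\label{app:example}

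We follow the shape of $W$ in the $q$-direction through dyadic time scales. The rescaled problem has one unstable Hermite mode, which we remove by choosing $\rho$. This type of shooting argument is familiar from blow-up for heat equations, see Bricmont and Kupiainen \cite{BK}.

\begin{proof}[Proof of Theorem \ref{thm:example}]
\emph{Step 1: the model.}
Let $\kappa=\sigma=1$, $\mu_1=-\mu_2=2$, $T=\log\frac32$, and $\rho\in[\frac12,\frac32]$. For $x=(s,\ell)$ we have
\[
m=2\tanh(\ell/2),\qquad \beta(x)=(m-s,\,4m),\qquad \Sigma=(1,4),\qquad g(x)=m-(1+\rho)s.
\]
The functions $\beta$ and $g$ are odd, with bounded first and second derivatives. Since $m_r$ is a martingale, $\E g(X_T^x)=m-(1+\rho)(\frac23s+\frac13m)$. Hence
\begin{equation}\label{eq:sign}
\partial_\Sigma\,\E g(X_T^x)\big|_{x=0}=2-2\rho.
\end{equation}

Let $h>0$ be small and $c_S=1-h^3$. Constants below do not depend on $h$, $\rho$, or $n$. Put $\chi(v)=e^{-2/v}\1_{\{v>0\}}$, so that $0\le\chi''\le C\chi^{1/2}$ on $[0,1]$. Define
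\[
\phi_0(y)=\operatorname{sgn}(y)\,\chi\Bigl(\frac{|y|-T+h}{h}\Bigr),\qquad \phi(y)=\phi_0(y)+h^3y.
\]
Let $\oq=-\uq=\phi(3T)$. (A translation makes the levels nonnegative and changes the reward only by a smooth term that does not depend on the strategy.) Let $\ou=-\uu=\phi'\circ\phi^{-1}$ for $|q|\le\phi(2T)$. Extend both rates smoothly, so that each vanishes only at its capacity bound. In the coordinate $y=\phi^{-1}(q)$, the constraint is $|\dot y|\le1$ as long as $|y|\le2T$.

In this appendix we use calendar time. For $|y|\le r\le h$ let $w(r,x,y)=e^{-\rho r}W(s,\phi(y),\ell,r)$, that is,
\[
w(r,x,y)=\sup\E\Bigl[\int_r^Te^{-\rho v}g(X_v)\phi(y_v)\,dv-h^3e^{-\rho T}S_T\phi(y_T)\Bigr],\qquad X_r=x,\ y_r=y.
\]
Here $|y_v|\le v$. So $|\phi_0(y_v)|\le1$, and $\phi_0(y_v)=0$ for $v\le T-h$. It follows that
\begin{equation}\label{eq:wlip}
w(r,-x,-y)=w(r,x,y),\qquad |w(r,x,y)-w(r,x',y)|\le Ch|x-x'|.
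\end{equation}

\emph{Step 2: semiconvexity.}
We show that, in the sense of distributions on $(-r,r)$,
\begin{equation}\label{eq:semi}
\partial_y^2w(r,x,\cdot)\ge-Ch^{-3/4}(1+|x|).
\end{equation}
Let $(y_v)$ be optimal, and put $\bar g=g(X_{T-h})$. For $v\ge T-h$ we have $\E|g(X_v)-\bar g|\le C\sqrt h(1+|x|)$. If $\phi_0(y_v)\ne0$, it has the sign of $y_{T-h}$. Compare with the strategy that stops at time $T-h$ on the event $\{\bar g\,y_{T-h}<0\}$. On this event the stopped path has $\phi_0=0$, so optimality gives
\[
\E\int_{T-h}^T\bigl(\bar g\,\phi_0(y_v)\bigr)^-dv\le Ch^{3/2}(1+|x|).
\]
On $[-T,T]$ we have $\phi_0\phi_0''\ge0$ and $|\phi_0''|\le Ch^{-2}|\phi_0|^{1/2}$. By the Cauchy-Schwarz inequality,
\[
\E\int_{T-h}^T\bigl(g(X_v)\phi_0''(y_v)\bigr)^-dv\le Ch^{-2}\bigl(h^{3/2}+h^{1/2}h^{3/4}\bigr)(1+|x|).
\]
Translating the optimal path by a constant yields a smooth function that touches $w(r,x,\cdot)$ from below at $y$. Its second derivative there obeys the bound in \eqref{eq:semi}. Since such a function exists at every point, \eqref{eq:semi} follows.

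\emph{Step 3: rescaling.}
Let $r_n=2^{-n}h$. For $\xi\in\R$ and $|\eta|\le1$ put
\begin{gather*}
w_n(\xi,\eta)=r_n^{-1}w\bigl(r_n,\sqrt{r_n}\,\xi\Sigma,\,r_n\eta\bigr),\\
\delta_n=w_n(\cdot,1)-w_n(\cdot,-1),\qquad \gamma_n=w_n(\cdot,1)+w_n(\cdot,-1)-2w_n(\cdot,0).
\end{gather*}
Thus $\delta_n$ measures the tilt and $\gamma_n$ the kink. We give $\xi$ the standard Gaussian law, with mean $\langle\cdot\rangle$ and $L^2$-norm $\|\cdot\|$, and write $f^\circ=f-\langle f\rangle$. By \eqref{eq:wlip}, $\delta_n$ is odd. Decompose it as $\delta_n=a_n\xi+\delta_n^\perp$, where $a_n=\langle\xi\delta_n\rangle$. Each $a_n$ is continuous in $\rho$.

Let $Uf(\xi)=\E f((\xi+\zeta)/\sqrt2)$, with $\zeta$ standard normal. The operator $U$ multiplies the $j$-th Hermite polynomial by $2^{-j/2}$. This and Nelson's hypercontractivity inequality \cite{Nel} give
\begin{equation}\label{eq:U}
\|Uf^\circ\|\le2^{-1/2}\|f^\circ\|,\qquad\|2U\delta_n^\perp\|\le2^{-1/2}\|\delta_n^\perp\|,\qquad\|Uf\|\le\|f\|_{L^{3/2}}.
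\end{equation}

Apply \eqref{eq:dpp} between $r_{n+1}$ and $r_n$. Since $|\beta(x)|\le C|x|$, the drift moves $X$ by at most $Cr_n^{3/2}(1+|\xi|)$ in mean. The running reward is at most $Ch^3r_n^{5/2}(1+|\xi|)$ in absolute value. With \eqref{eq:wlip} and $e_n=Ch\sqrt{r_n}(1+|\xi|)$ we obtain
\begin{equation}\label{eq:step}
2\max_{\eta'}Uw_n(\cdot,\eta')-e_n\le w_{n+1}(\cdot,\eta)\le2U\max_{\eta'}w_n(\cdot,\eta')+e_n,
\end{equation}
where $\eta'$ ranges over $[\frac{\eta-1}2,\frac{\eta+1}2]$. By \eqref{eq:semi}, $\partial_\eta^2w_n\ge-k_n$, where $k_n=Ch^{1/4}2^{-n}(1+\sqrt h|\xi|)$. Hence $\gamma_n\ge-k_n$, and for $0\le\eta\le1$,
\[
w_n(\cdot,\pm\eta)\le w_n(\cdot,0)+\tfrac12\eta(\gamma_n\pm\delta_n)+\tfrac12\eta(1-\eta)k_n.
\]
Therefore
\begin{align*}
\max_{0\le\eta\le1}w_n(\cdot,\pm\eta)&\le w_n(\cdot,\pm1)+\tfrac12(|\delta_n|+k_n-\gamma_n)^+,\\
\max_{|\eta|\le1/2}w_n(\cdot,\eta)&\le w_n(\cdot,0)+\tfrac14(\gamma_n+|\delta_n|+k_n).
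\end{align*}
Inserting these bounds into \eqref{eq:step} gives
\begin{align}
|\delta_{n+1}-2U\delta_n|&\le U\bigl[(|\delta_n|+k_n-\gamma_n)^+\bigr]+2e_n,\label{eq:rec1}\\
\gamma_{n+1}&\ge U(\gamma_n-|\delta_n|-k_n)-4e_n.\label{eq:rec2}
\end{align}
Define $\tilde\gamma_n$ by $\tilde\gamma_0=\gamma_0$ and equality in \eqref{eq:rec2}. Then $\gamma_n\ge\tilde\gamma_n$.

\emph{Step 4: the first scale.}
We show that there are $c,C_1>0$ such that, for small $h$,
\begin{equation}\label{eq:init}
\|\delta_0\|+\|\gamma_0^\circ\|\le C_1\sqrt h,\qquad\langle\gamma_0\rangle\ge3c,\qquad a_0|_{\rho=1/2}>c\sqrt h,\qquad a_0|_{\rho=3/2}<-c\sqrt h.
\end{equation}
The first bound follows from \eqref{eq:wlip}. For the others, let
\[
F_h(x)=h^{-1}\sup\E\int_{T-h}^Te^{-\rho v}g(X_v)\phi_0(y_v)\,dv,\qquad X_h=x,\ y_h=h.
\]
From $y_h=0$ the set $\{\phi_0\ne0\}$ cannot be reached. So, up to errors $O(h^2(1+|\xi|))$, we have $w_0(\xi,0)=0$ and $w_0(\xi,\pm1)=F_h(\pm\sqrt h\,\xi\Sigma)$.

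From $y_h=h$ we have $0\le\phi_0(y_v)\le\chi((v-T+h)/h)$, which bounds $F_h$ from above. For a lower bound, move up until $T-h$ and continue only if $g(X_{T-h})>0$. The two bounds show that, locally uniformly in $x$ and uniformly in $\rho$,
\[
F_h(x)\to F(x)=c_\rho\,\E\bigl[g(X_T^x)^+\bigr],\qquad c_\rho=e^{-\rho T}\int_0^1\chi(v)\,dv.
\]
By Lemma \ref{lem:filter}(b), $g(X^x_T)\ne0$ a.s. So $F$ is differentiable, and by symmetry $\langle\gamma_0\rangle\to2F(0)>0$. The functions $F_h$ are uniformly Lipschitz and uniformly semiconvex, because $x\mapsto g(X_v^x)$ has bounded first and second derivatives. Hence their subgradients at points tending to $0$ converge to $\nabla F(0)$, and $a_0/\sqrt h\to2\partial_\Sigma F(0)$. By symmetry, $F(x)-F(-x)=c_\rho\E g(X_T^x)$. So this limit is $c_\rho(2-2\rho)$ by \eqref{eq:sign}, and \eqref{eq:init} follows.

\emph{Step 5: the stable modes.}
Put $\varepsilon_n=\sqrt h\,(3/4)^n$ and $C_2=20(C_1+c)$. Note that $\|k_n^\circ\|+\|e_n\|\le Ch^{1/4}\varepsilon_n$ and $\langle k_n\rangle\le Ch^{1/4}2^{-n}\le c$. Suppose that $|a_j|\le c\varepsilon_j$ for all $j\le n$. We claim that, if $h$ is small independently of $n$, then for $j\le n$
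\begin{gather}
\|\delta_j^\perp\|\le C_1\varepsilon_j,\qquad\|\tilde\gamma_j^\circ\|\le C_2\varepsilon_j,\qquad\langle\tilde\gamma_j\rangle\ge2c,\label{eq:ind1}\\
\|\delta_{j+1}-2U\delta_j\|\le Ch^{1/6}\varepsilon_j.\label{eq:ind2}
\end{gather}
For $j=0$, \eqref{eq:ind1} follows from \eqref{eq:init}. Assume \eqref{eq:ind1} up to $j$, and put $f=|\delta_j|+|k_j^\circ|+|\tilde\gamma_j^\circ|$. Then $\|f\|\le C\varepsilon_j$, and
\[
(|\delta_j|+k_j-\gamma_j)^+\le(f-c)^+\le c^{-1/3}f^{4/3}.
\]
By \eqref{eq:U}, $\|U(f^{4/3})\|\le\|f\|^{4/3}\le Ch^{1/6}\varepsilon_j$. So \eqref{eq:rec1} gives \eqref{eq:ind2}. Using \eqref{eq:U} again and $21/\sqrt2<15$, we get for small $h$
\begin{align*}
\|\delta_{j+1}^\perp\|&\le\bigl(2^{-1/2}C_1+Ch^{1/6}\bigr)\varepsilon_j\le C_1\varepsilon_{j+1},\\
\|\tilde\gamma_{j+1}^\circ\|&\le\bigl(2^{-1/2}(C_2+C_1+c)+Ch^{1/4}\bigr)\varepsilon_j\le C_2\varepsilon_{j+1},\\
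\langle\tilde\gamma_{j+1}\rangle&\ge3c-\sum_{i\le j}\bigl(\|\delta_i\|+\langle k_i\rangle+4\|e_i\|\bigr)\ge3c-Ch^{1/4}\ge2c.
\end{align*}
This proves the claim.

\emph{Step 6: the choice of $\rho$.}
Fix a sufficiently small $h$. We construct nested compact intervals $J_n\subset[\frac12,\frac32]$ such that $|a_j|\le c\varepsilon_j$ on $J_n$ for $j\le n$, and $a_n$ takes the values $c\varepsilon_n$ and $-c\varepsilon_n$ at the endpoints. The interval $J_0$ exists by \eqref{eq:init} and continuity. On $J_n$, \eqref{eq:ind2} gives $|a_{n+1}-\sqrt2\,a_n|\le Ch^{1/6}\varepsilon_n$. So $a_{n+1}$ is greater than $c\varepsilon_{n+1}$ at one endpoint and less than $-c\varepsilon_{n+1}$ at the other. Continuity gives $J_{n+1}$.

Choose $\rho\in\bigcap_nJ_n$. Then $\langle\gamma_n\rangle\ge2c$ for all $n$. If the state $z=0$ were not in $\cN$, then \eqref{eq:strict}, \eqref{eq:lip}, and dominated convergence would give $\langle\gamma_n\rangle\to0$. Hence $0\in\cN$. By Theorem \ref{thm:main}, $V$ is not differentiable there, and $Q^{\min}$ and $Q^{\max}$ are optimal strong solutions of \eqref{eq:cl}. They are ordered and distinct, so their laws differ.
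\end{proof}

\end{document}
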